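# Stochastic Approximation in a Generic Metric for Semialgebraic Variational Inequality Problems with a Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected stochastic approximation for the stochastic variational inequality problem is known to converge when the mean mapping satisfies $F(x)^T(x-x^*)>0$ at every feasible $x\ne x^*$. We show that much less is needed for almost every choice of the matrix that defines the projection. Let the problem be semialgebraic, let $F$ be continuous with linear growth, and let $F(x)^T(x-x^*)\ge0$ on the feasible set. Suppose that the inequality is strict on a dense subset of the non-solutions in each exposed face through $x^*$. Then, under the usual conditions on stepsizes and noise, the iterates approach the solution set almost surely for every matrix outside an algebraic hypersurface. If $F$ is rational and $x^*$ is a relative interior point, strictness at a single point suffices. After one scalar variable is added, no strictness is needed. The mapping need not be monotone, pseudomonotone or Lipschitz continuous. Examples show that exceptional matrices occur and that "semialgebraic" cannot be replaced by "smooth".

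**Keywords:** Stochastic variational inequalities, stochastic approximation, skewed projection, Minty solution, semialgebraic sets.

## 1 Introduction

Let $\mathcal Y\subseteq\mathbb R^n$ be a nonempty closed convex set and let $F(x)=\mathbb E[f(x,\xi)]$ be the mean of a random mapping. The stochastic variational inequality problem (SVIP) asks for $x\in\mathcal Y$ with

$$(y-x)^TF(x)\ge0,\qquad\forall y\in\mathcal Y. \tag{1.1}$$

The choices $\mathcal Y=\mathbb R^n_+$ and $\mathcal Y=\mathbb R^n$ give stochastic complementarity problems and systems of stochastic equations.

When $F$ can only be sampled, the simplest method for (1.1) is the projected stochastic approximation (SA) scheme

$$x^{k+1}=\Pi_{\mathcal Y,D}\big[x^k-a_kD^{-1}(F(x^k)+w^k)\big]. \tag{1.2}$$

Here $a_k$ is a stepsize, $w^k$ is the sampling error, and $\Pi_{\mathcal Y,D}$ is the projection in the norm of a symmetric positive definite matrix $D$ chosen by the user. Jiang and Xu [12, Theorem 3.2] prove that (1.2) converges almost surely to a solution $x^*$. (The factor $D^{-1}$ is absent from their displayed scheme but is used in their proofs.) Their key hypothesis is, for continuous $F$, the strict acute angle condition

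$$F(x)^T(x-x^*)>0,\qquad\forall x\in\mathcal Y\setminus\{x^*\}. \tag{1.3}$$

Its non-strict version is the Minty condition

$$h(x):=F(x)^T(x-x^*)\ge0,\qquad\forall x\in\mathcal Y. \tag{1.4}$$

A plane rotation shows that (1.4) alone does not give convergence.

Later results for schemes of this kind allow several solutions, but they still require that equality in an angle condition occur only at solutions. This is the role of variational stability in Mertikopoulos and Zhou [14], and of Bruck's demipositivity [6] in Bianchi and Hachem [3, Corollary 3.2]. A strictness condition also appears in the recent almost sure analysis of same-sample extragradient by Yoon and Loizou [18].

In this paper we allow equality on sets as large as hypersurfaces, and we leave the scheme unchanged. For continuous $F$ of linear growth satisfying (1.4), we obtain three results.

(a) For almost every $D$, the iterates of (1.2) approach the solution set almost surely, provided that the equality cases of the angle condition are covered by countably many semialgebraic sets of dimension less than $n$ (Theorem 4.1). For continuous $F$ this contains [12, Theorem 3.2], where there is nothing to cover.

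(b) For semialgebraic problems, it is enough that $h>0$ on a dense set of non-solutions in each exposed face through $x^*$ (Proposition 4.1). For a rational mapping on $\mathbb R^n$ with a unique zero, the scheme converges for almost every $D$ if and only if $h$ is positive at one point (Corollary 4.1).

(c) For semialgebraic problems, (1.4) alone suffices once a single scalar variable is added (Theorem 5.1).

The closest earlier works are deterministic. Wang and Chizat [17] show that gradient methods for smooth min-max games converge locally when the Jacobian at the equilibrium is invertible and its symmetric part is nonzero and in general position relative to its antisymmetric part. Their analysis is by linearization, and it is the problem that is generic. Our result is global, the problem is fixed, and only a parameter of the algorithm is generic. Holding and Lestas [9] give global criteria for projected saddle flows of convex-concave functions, whose limiting motions solve linear differential equations. Under (1.4) the limiting motions can be nonlinear, so a different argument is required.

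Another line of research changes the algorithm. It includes Tikhonov regularization [13], extragradient steps with growing batches [11] or two stepsizes [10], and the methods of [1] for weak Minty problems. These results assume Lipschitz continuity. They do not need semialgebraic data and several come with rates, so they complement ours.

Section 2 fixes terminology. Section 3 proves a geometric theorem on curves, which is the main new ingredient. Section 4 applies it to scheme (1.2), and Section 5 treats the reformulation with an additional variable. Examples and conclusions follow in Sections 6 and 7. Two supporting proofs are in the appendix.

## 2 Definitions and preliminaries

Throughout, $D$ is symmetric positive definite and $\|x\|_D^2=x^TDx$. The point $\Pi_{\mathcal Y,D}(x)$ is the point of $\mathcal Y$ nearest to $x$ in this norm, and $\Pi_{\mathcal Y,D}$ is nonexpansive in this norm. We write $N_{\mathcal Y}(x)$ for the Euclidean normal cone. The solution set of (1.1) is

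$$X^*=\{x\in\mathcal Y:0\in F(x)+N_{\mathcal Y}(x)\},$$

which is closed when $F$ is continuous.

**Definition 2.1** *A point $x^*\in\mathcal Y$ satisfying (1.4) is a* Minty solution. *An* exposed face *of $\mathcal Y$ is the set of maximizers over $\mathcal Y$ of a linear function. The zero function is allowed, so $\mathcal Y$ is an exposed face.*

For continuous $F$, every Minty solution is a solution. The converse holds if $F$ is pseudomonotone, but not in general.

**Definition 2.2** *A subset of a Euclidean space is* semialgebraic *if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is, and SVIP is semialgebraic if $F$ and $\mathcal Y$ are. An* algebraic hypersurface *of matrices is the zero set of a nonzero real polynomial on the space of symmetric matrices.*

**Remark 2.1** Polyhedra, balls and the positive semidefinite cone are semialgebraic. So are rational mappings, and piecewise polynomial mappings with finitely many semialgebraic pieces. We impose this property only on the mean $F$, not on the samples. An algebraic hypersurface is closed and has Lebesgue measure zero.

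We use the following standard facts. Part (a) is in [4, Chapter 2], part (b) is in [16, Chapters 1 and 2], and part (c) is Lelong's form of Stokes' theorem [8, Chapter 0, Section 2].

**Proposition 2.1**

*(a) A set defined from semialgebraic sets by a first order formula is semialgebraic. A semialgebraic subset of $\mathbb R^n$ with empty interior has dimension at most $n-1$. Semialgebraic mappings do not increase dimension. The complex Zariski closure of a semialgebraic set of dimension $m$ has complex dimension $m$.*

*(b) Let $\pi:W\to V$ be a morphism of irreducible complex quasi-projective varieties with dense image. Then $\dim W\ge\dim V$, and every nonempty fibre has dimension at least $\dim W-\dim V$. If $\dim W=\dim V$, then on a dense Zariski open set of regular points of $W$, the map $\pi$ is a local biholomorphism into the regular part of $V$.*

*(c) Let $E$ be a compact analytic subvariety of pure dimension $d\ge1$ in a complex manifold. Smooth $2d$-forms on the manifold are integrable over the regular part of $E$, and exact forms have integral zero.*

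## 3 Curves in Semialgebraic Sets under a Generic Metric

Suppose that the position $x$ and the direction of $D\dot x$ are confined to a fixed semialgebraic set of dimension less than $n$. We show that, for almost every $D$, no motion is possible. The proof has two steps. Any motion forces a relation $Dz\parallel v$ at a complex point at infinity of the set, and there are too few such points to accommodate all $D$.

Looking at infinity is the classical way to see that an algebraic hypersurface cannot contain a line in every direction; compare Dvir [7]. Our curves need not be algebraic, so the existence of a suitable point at infinity requires a lemma. Its proof adapts Bott's vanishing argument for foliations [5]. We write $\mathbb P^n$ for complex projective space and $\Delta$ for the diagonal of $\mathbb P^n\times\mathbb P^n$.

**Lemma 3.1** *Let $V\subseteq\mathbb C^n$ be an irreducible algebraic variety of dimension $d\ge1$, and let $E\subseteq\mathbb P^n\times\mathbb P^n$ be Zariski closed. Suppose that, for a Zariski dense set of regular points $x\in V$, there is a nonzero tangent vector $u\in T_xV$ with $([1:x],[0:u])\in E$. Then $E\cap\Delta\ne\emptyset$.*

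**Proof.** We first reduce to a subvariety of $E$ of dimension $d$. Let

$$W=\{(x,[u])\in V_{\rm reg}\times\mathbb P^{n-1}:\ u\in T_xV,\ ([1:x],[0:u])\in E\}.$$

This set is Zariski closed in $V_{\rm reg}\times\mathbb P^{n-1}$, and we identify it with a subset of $E$. Its projection to $V$ is dense. Among its irreducible closed subsets with dense projection, choose $W_0$ of least dimension.

If $\dim W_0>d$, then every nonempty fibre of $W_0$ is a projective set of positive dimension, and so meets every hyperplane of $\mathbb P^{n-1}$. Cutting $W_0$ by a hyperplane that does not contain it would give a set of smaller dimension with the same projection. Hence $\dim W_0=d$.

Let $E_0\subseteq E$ be the Zariski closure of $W_0$. By Proposition 2.1(b), $E_0$ has a dense Zariski open subset $U\subseteq W_0$ of regular points on which the projection to $V_{\rm reg}$ is a local biholomorphism.

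Assume that $E_0$ lies in $\mathcal O=(\mathbb P^n\times\mathbb P^n)\setminus\Delta$. Locally on $\mathcal O$, represent the two components of a point by holomorphic functions $p,q$ with values in $\mathbb C^{n+1}$. They are linearly independent, so we may put

$$r=p-\frac{\bar q^{\,T}p}{\|q\|^2}\,q,\qquad b=\frac{\bar r}{\|r\|^2}.$$

Then $b^Tp=1$ and $b^Tq=0$. Consider the $(1,0)$-form

$$\beta=b^Tdp-\partial\log\|p\|^2.$$

Rescaling $q$ does not change $\beta$. If $p$ is replaced by $\lambda p$, with $\lambda$ holomorphic and nowhere zero, then $b$ becomes $b/\lambda$, and both terms of $\beta$ increase by $d\lambda/\lambda$. Thus $\beta$ is a smooth form defined on all of $\mathcal O$.

The form $\omega=\bar\partial\partial\log\|p\|^2$ is $2\pi i$ times the Fubini–Study form of the first factor. Set

$$\Omega=\omega+\bar\partial\beta=\sum_{j=0}^n\bar\partial b_j\wedge dp_j. \tag{3.5}$$

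We compute $\int_U\Omega^d$ in two ways.

Near a point of $U$, take $p=(1,x)$ and $q=(0,u)$. Since $u\in T_xV$, there is a nonzero tangent vector $\zeta$ to $U$, of type $(1,0)$, with $dp(\zeta)=q$. Because $q$ is holomorphic, contracting (3.5) with $\zeta$ gives

$$\iota_\zeta\Omega=-\sum_jq_j\,\bar\partial b_j=-\bar\partial(b^Tq)=0.$$

A form of top degree that is annihilated by a nonzero vector is zero. Hence $\Omega^d=0$ on $U$.

On the other hand, $\Omega$ and $\omega$ are $\bar\partial$-closed, so

$$\Omega^d-\omega^d=\bar\partial\eta,\qquad \eta=\beta\wedge\sum_{j=0}^{d-1}\Omega^j\wedge\omega^{d-1-j}.$$

The form $\partial\eta$ has type $(d+1,d-1)$ and therefore vanishes on $U$. Thus $\bar\partial\eta$ agrees on $U$ with the exterior derivative of $\eta$. The set $U$ has full measure in the regular part of $E_0$, so Proposition 2.1(c) yields

$$\int_U\Omega^d=\int_U\omega^d.$$

The right-hand side is nonzero, because the first projection immerses $U$ in $\mathbb P^n$ and the Fubini–Study form is positive. This contradiction shows that $E_0$ meets $\Delta$. ■

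**Theorem 3.1** *Let $S\subseteq\mathbb R^n\times(\mathbb R^n\setminus\{0\})$ be semialgebraic with $\dim S\le n-1$. There is a nonzero real polynomial $P$ on the symmetric matrices with the following property. If $D$ is positive definite, $P(D)\ne0$, and $\gamma:[0,\infty)\to\mathbb R^n$ is Lipschitz continuous, then*

$$T=\{t:\ \dot\gamma(t)\text{ exists and }(\gamma(t),\mu D\dot\gamma(t))\in S\text{ for some }\mu\in\mathbb R\}$$

*has Lebesgue measure zero.*

**Proof.** We first construct $P$. Let $\bar S\subseteq\mathbb P^n\times\mathbb P^n$ be the Zariski closure of

$$\{([1:x],[0:v]):(x,v)\in S\}.$$

By Proposition 2.1(a) and (b), $\dim\bar S\le n-1$. Let $B$ be the part of $\bar S$ where the first component lies in the hyperplane at infinity. Its points have the form $([0:z],[0:v])$ with $z,v\ne0$. Every irreducible component of $\bar S$ contains a point coming from $S$, so no component lies in $B$. Hence $B$ is empty or $\dim B\le n-2$.

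The complex symmetric matrices form a space of dimension $m=n(n+1)/2$. Consider the algebraic set

$$\mathcal I=\big\{\big(([0:z],[0:v]),A\big):\ ([0:z],[0:v])\in B,\ A=A^T,\ Az\in\mathbb Cv\big\}.$$

For $z\ne0$, the map $A\mapsto Az$ is onto $\mathbb C^n$. Indeed, if $c^Tz=1$, then $A=yc^T+cy^T-(y^Tz)cc^T$ is symmetric and sends $z$ to $y$. So every fibre of $\mathcal I$ over $B$ is a linear space of dimension $m-(n-1)$, and

$$\dim\mathcal I\le(n-2)+m-(n-1)=m-1.$$

All matrices occurring in $\mathcal I$ are therefore zeros of one nonzero complex polynomial $P_0$. On real symmetric matrices put $P=|P_0|^2$. This is a nonzero real polynomial.

Now let $D$ be positive definite. The set $T$ is measurable, since it is defined by a semialgebraic condition on $(\gamma(t),\dot\gamma(t))$. Suppose that it has positive measure. We show that $P(D)=0$.

For an algebraic set $V\subseteq\mathbb C^n$, put $T_V=\{t\in T:\gamma(t)\in V\}$. By the descending chain condition there is a minimal $V$ for which $T_V$ has positive measure. Minimality implies that $V$ is irreducible and that $\gamma(t)$ is a regular point of $V$ for almost every $t\in T_V$. Also, all but countably many points of $T_V$ are accumulation points of $T_V$. Let $T'$ be the set of $t\in T_V$ with both properties. It has positive measure, so by minimality $\gamma(T')$ is Zariski dense in $V$.

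If a polynomial $g$ vanishes on $V$, then $g\circ\gamma$ vanishes on $T_V$, and so its derivative vanishes on $T'$. Hence $\dot\gamma(t)$ is tangent to $V$ at $\gamma(t)$ for every $t\in T'$. This vector is nonzero by the definition of $T$. In particular, $\dim V\ge1$.

Apply Lemma 3.1 to

$$E=\{(p,[0:u]):(p,[0:Du])\in\bar S\},$$

which contains $([1:\gamma(t)],[0:\dot\gamma(t)])$ for all $t\in T'$. We obtain a point $([0:z],[0:z])\in E$. Then $([0:z],[0:Dz])\in B$, so $D$ occurs in $\mathcal I$ and $P(D)=0$. ■

## 4 Stochastic Approximation Based on Generic Projections

Let $\{x^k\}$ be generated by (1.2) from a point $x^0\in\mathcal Y$. Let $\{\mathcal F_k\}$ be a filtration such that $w^k$ is $\mathcal F_{k+1}$-measurable.

**Assumption 4.1**

*(a) The stepsizes are deterministic and positive, with $\sum_ka_k=\infty$ and $\sum_ka_k^2<\infty$.*

*(b) $\mathbb E[w^k|\mathcal F_k]=0$.*

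*(c) $\sum_ka_k^2\,\mathbb E[\|w^k\|^2|\mathcal F_k]/(1+\|x^k\|^2)<\infty$ almost surely.*

*(d) $F$ is continuous on $\mathcal Y$, and $\|F(x)\|\le\lambda(1+\|x\|)$ on $\mathcal Y$ for some constant $\lambda$.*

*(e) There is a Minty solution $x^*$.*

Parts (a)–(c) concern the run of the algorithm and are classical. Given (a), parts (b) and (c) hold if $F(x^k)+w^k=f(x^k,\xi^k)$ with independent samples and $\mathbb E\|f(x,\xi)\|^2\le C(1+\|x\|^2)$. Parts (d) and (e) concern the problem.

The next lemma is an instance of the ODE method [2, 3]. It is proved in the appendix under our assumptions.

**Lemma 4.1** *Let Assumption 4.1 hold and let $D$ be any positive definite matrix. Almost surely, $\{x^k\}$ is bounded, $x^{k+1}-x^k\to0$, and every cluster point $\bar x$ has the following properties.*

*(a) There is a Lipschitz curve $\gamma:[0,\infty)\to\mathcal Y$ with $\gamma(0)=\bar x$ such that, for almost every $t$, the vector $v(t)=-D\dot\gamma(t)$ satisfies*

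$$v(t)\in F(\gamma(t))+N_{\mathcal Y}(\gamma(t)),\qquad v(t)^T(\gamma(t)-x^*)=0. \tag{4.6}$$

*(b) If $\bar x$ is a Minty solution, then $x^k\to\bar x$.*

In view of (4.6), we collect the equality cases of the angle condition in the set

$$\Gamma=\Big\{\Big(x,\frac v{\|v\|}\Big):\ x\in\mathcal Y\setminus X^*,\ v\in F(x)+N_{\mathcal Y}(x),\ v^T(x-x^*)=0\Big\}. \tag{4.7}$$

Here $v\ne0$ because $x\notin X^*$. The set $\Gamma$ does not depend on $D$. In place of (1.3) we use the following condition.

- **(f)** $\Gamma$ is contained in a countable union of semialgebraic sets of dimension at most $n-1$.

For semialgebraic problems, (f) can be checked from the sign of $h$. The proof of the next result is also in the appendix.

**Proposition 4.1** *Let SVIP be semialgebraic, let $F$ be continuous, and let $x^*$ be a Minty solution. Then $\Gamma$ is semialgebraic of dimension at most $n-1$ in each of the following cases.*

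*(a) For every exposed face $Q$ containing $x^*$, the function $h$ is positive on a dense subset of $Q\setminus X^*$.*

*(b) $F$ is also real analytic near $\mathcal Y$ (for instance, rational without poles on $\mathcal Y$), and $h$ is positive at one point of the intersection $Q^*$ of all exposed faces containing $x^*$.*

If $x^*$ is in the relative interior of $\mathcal Y$, the only face to consider is $\mathcal Y$. For a complementarity problem, $Q^*$ consists of the $x\ge0$ with $x_j=0$ whenever $x_j^*=0$.

**Theorem 4.1** *Suppose that Assumption 4.1(d), (e) and condition (f) hold. There is a set $\mathcal N$ of symmetric matrices, of Lebesgue measure zero and depending only on $F$, $\mathcal Y$ and $x^*$, with the following property.*

*Let $D\notin\mathcal N$ be positive definite. For every $x^0\in\mathcal Y$, and all stepsizes and errors satisfying Assumption 4.1(a)–(c), the iterates of (1.2) are almost surely bounded and*

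$$\operatorname{dist}(x^k,X^*)\to0\quad\text{almost surely}.$$

*If, in addition, $X^*$ is totally disconnected (for instance, finite) or every solution is a Minty solution, then $\{x^k\}$ converges almost surely to a solution.*

*One can take $\mathcal N$ to be an algebraic hypersurface under the conditions of Proposition 4.1, and $\mathcal N=\emptyset$ if $\Gamma=\emptyset$.*

**Proof.** Cover $\Gamma$ by semialgebraic sets $S_j\subseteq\mathbb R^n\times(\mathbb R^n\setminus\{0\})$ of dimension at most $n-1$. Let $P_j$ be the polynomial given by Theorem 3.1 for $S_j$, and let $\mathcal N$ be the union of the zero sets of the $P_j$. One set suffices under the conditions of Proposition 4.1, and none is needed if $\Gamma=\emptyset$.

Fix $D\notin\mathcal N$ and a sample path on which the conclusions of Lemma 4.1 hold. Suppose that some cluster point $\bar x$ is not a solution, and let $\gamma$ be the curve in Lemma 4.1(a). Since $X^*$ is closed, $\gamma(t)\notin X^*$ on an interval $[0,\delta]$ with $\delta>0$. By (4.6),

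$$\Big(\gamma(t),-\frac{D\dot\gamma(t)}{\|D\dot\gamma(t)\|}\Big)\in\Gamma\qquad\text{for almost every }t\in[0,\delta].$$

This pair therefore lies in one of the sets $S_j$ for a set of times of positive measure. Since $P_j(D)\ne0$, this contradicts Theorem 3.1. So every cluster point is a solution, and boundedness gives $\operatorname{dist}(x^k,X^*)\to0$.

A bounded sequence with $x^{k+1}-x^k\to0$ has a connected set of cluster points. If $X^*$ is totally disconnected, this set is a single point. If every solution is a Minty solution, convergence follows from Lemma 4.1(b). ■

For unconstrained analytic problems with a unique solution, the one-point condition is exact.

**Corollary 4.1** *Let $\mathcal Y=\mathbb R^n$, and let $F$ be semialgebraic, real analytic and of linear growth. Suppose that $x^*$ is the only zero of $F$ and that (1.4) holds. Call $D$ convergent if $x^k\to x^*$ almost surely for every starting point and all stepsizes and errors satisfying Assumption 4.1(a)–(c). The following are equivalent:*

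*(a) $F(x)^T(x-x^*)>0$ for some $x$;*

*(b) every positive definite $D$ outside some algebraic hypersurface is convergent;*

*(c) some positive definite $D$ is convergent.*

**Proof.** Proposition 4.1(b) and Theorem 4.1 show that (a) implies (b), and (b) clearly implies (c). If (a) fails, then $h\equiv0$. With $w^k\equiv0$ we get

$$\|x^{k+1}-x^*\|_D^2=\|x^k-x^*\|_D^2+a_k^2F(x^k)^TD^{-1}F(x^k),$$

so no $D$ is convergent. ■

**Remark 4.1**

(a) Under (1.3) we have $X^*=\{x^*\}$ and $\Gamma=\emptyset$. Theorem 4.1 then gives [12, Theorem 3.2] for continuous $F$ and every $D$. Demipositivity of $F+N_{\mathcal Y}$ also gives $\Gamma=\emptyset$ for a suitable $x^*$.

(b) The user does not need to know $\mathcal N$ or $x^*$. It is enough to draw $D$ once, independently of the samples, from a distribution with a density. This distribution may be concentrated arbitrarily close to the identity.

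(c) Multiplying $F$ by a positive continuous function changes neither the solutions, nor the Minty solutions, nor $\Gamma$. A polynomial mapping of high degree can thus be made to satisfy Assumption 4.1(d) by dividing each sample by a power of $1+\|x^k\|^2$.

## 5 Stochastic Approximation Based on a Reformulation

Auxiliary variables are a known way to damp convex-concave saddle flows [9, 19]; the construction in [19] duplicates all the variables. With a generic metric, one uncoupled scalar is enough for semialgebraic problems, and monotonicity is not needed. Put

$$\tilde{\mathcal Y}=\mathcal Y\times\mathbb R,\qquad\tilde F(x,s)=(F(x),s). \tag{5.8}$$

The solution set of this problem is $X^*\times\{0\}$. A step of (1.2) for (5.8) still uses one sample and one projection.

**Theorem 5.1** *Let SVIP be semialgebraic and satisfy Assumption 4.1(d) and (e). Let $(x^k,s^k)$ be generated by applying (1.2) to (5.8), with stepsizes and errors satisfying Assumption 4.1(a)–(c). For every positive definite $(n+1)\times(n+1)$ matrix $D$ outside an algebraic hypersurface that depends only on the problem, almost surely*

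$$\operatorname{dist}(x^k,X^*)\to0\qquad\text{and}\qquad s^k\to0.$$

**Proof.** Problem (5.8) is semialgebraic, and $\tilde F$ is continuous with linear growth. The point $(x^*,0)$ is a Minty solution, because

$$\tilde F(x,s)^T\big((x,s)-(x^*,0)\big)=h(x)+s^2.$$

Every nonempty exposed face of $\tilde{\mathcal Y}$ has the form $Q\times\mathbb R$. Its points with $s\ne0$ are dense in it, are not solutions, and satisfy $h(x)+s^2>0$. Proposition 4.1(a) and Theorem 4.1 now apply. ■

## 6 Examples

The first example shows the range of Theorem 4.1. The others show why its hypotheses are present.

**Example 6.1 Dissipation in one coordinate.** Let $\mathcal Y$ be a compact convex semialgebraic set with $x^*$ in its interior. Let $K(x)$ be any skew-symmetric matrix with polynomial entries, and put

$$F(x)=K(x)(x-x^*)+(x_n-x_n^*)e_n,$$

where $e_n$ is the last unit vector. Then $h(x)=(x_n-x_n^*)^2$ vanishes on a hyperplane, so (1.3) fails for $n\ge2$. Proposition 4.1(b) and Theorem 4.1 apply whatever $K$ is.

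For the next two examples let $\mathcal Y=\mathbb R^2$, $Jx=(x_2,-x_1)$ and

$$F(x)=Jx+\phi(x)x, \tag{6.9}$$

where $\phi\ge0$ is bounded and Lipschitz continuous. The only solution is $x^*=0$, and $h(x)=\phi(x)\|x\|^2$.

Suppose that $\phi$ vanishes on an ellipse $\|x\|_D=r>0$. Then there is $C>0$ such that $h(x)\le C(\|x\|_D^2-r^2)$ whenever $\|x\|_D\ge r$. This follows from Lipschitz continuity of $\phi$ when $\|x\|_D\le2r$, and from boundedness of $\phi$ otherwise. If $w^k\equiv0$ and $\|x^k\|_D\ge r$, we obtain

$$\|x^{k+1}\|_D^2-r^2\ \ge\ \|x^k\|_D^2-r^2-2a_kh(x^k)\ \ge\ (1-2Ca_k)(\|x^k\|_D^2-r^2). \tag{6.10}$$

So with $a_k\le1/(2C)$, a sequence that starts outside the ellipse never enters its interior.

**Example 6.2 Exceptional matrices occur.** Take $\phi(x)=(\|x\|^2-1)^2/(1+\|x\|^4)$. By (6.10), the scheme fails for $D=I$. By Corollary 4.1, it converges for almost every $D$. This mapping is not pseudomonotone: for $\|y\|=1$ and $x=y/2$ we have $F(y)^T(x-y)=0$ but $F(x)^T(x-y)<0$.

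**Example 6.3 Smoothness cannot replace semialgebraicity.** Let $B_j$, $j\ge1$, be open discs of radius $2^{-j}$ whose centres are dense in $\mathbb R^2$. Let $\phi_j\ge0$ be smooth and positive exactly on $B_j$, with all derivatives of orders $0,\dots,j$ bounded by $2^{-j}$. Put $\phi=\sum_j\phi_j$. Then $F$ in (6.9) is infinitely differentiable, and $h>0$ on an open dense set.

For any $D$, the values of $\|\cdot\|_D$ on $\bigcup_jB_j$ are covered by intervals of finite total length. Hence some ellipse $\|x\|_D=r>0$ misses all the discs. By (6.10), the scheme fails for every $D$.

**Example 6.4 Proper faces matter.** Let $\mathcal Y=\mathbb R^2\times\mathbb R_+$ and $F(u,s)=(Ju,1)$. The only solution is $0$, and $h(u,s)=s$ is positive on a dense subset of $\mathcal Y$. However, $h$ vanishes on the face $s=0$.

Let $D_0$ be the upper left $2\times2$ block of $D$, and let $c\in\mathbb R^2$ be its upper right block. If $c^TD_0^{-1}Ju\le1$, the optimality condition for the projection shows that a noiseless step takes $(u,0)$ to $(u-a_kD_0^{-1}Ju,0)$. This multiplies $\|u\|_{D_0}^2$ by $1+a_k^2/\det D_0$, and the product of these factors is finite. Thus, from $(u^0,0)$ with $u^0\ne0$ small, the iterates stay on the face and do not approach $0$. This happens for every $D$.

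## 7 Conclusions

The matrix in the projected SA scheme plays no part in the classical convergence theorem, but it can decide whether the scheme converges once the acute angle condition is not strict. For continuous semialgebraic problems with linear growth and a Minty solution, a generic matrix lets us replace strictness everywhere by strictness on a dense part of each exposed face through that solution. One additional variable removes this requirement as well.

Several questions remain. We have proved no rate of convergence. Projection in a full matrix norm can be more expensive than Euclidean projection, so it would be useful to know when a structured family of matrices suffices. Finally, the proof of Theorem 3.1 uses points at infinity, and we do not know whether Corollary 4.1 holds for real analytic mappings that are not semialgebraic.

## 8 Appendix

**Proof of Lemma 4.1.** Put $g^k=F(x^k)+w^k$. Since the projection is nonexpansive, every $y\in\mathcal Y$ satisfies

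$$\|x^{k+1}-y\|_D^2\le\|x^k-y\|_D^2-2a_k(g^k)^T(x^k-y)+a_k^2(g^k)^TD^{-1}g^k. \tag{8.11}$$

Take $y=x^*$ and set $V_k=\|x^k-x^*\|_D^2$. By Assumption 4.1,

$$\mathbb E[V_{k+1}|\mathcal F_k]\le(1+\alpha_k)V_k+\alpha_k,$$

where the $\alpha_k\ge0$ are adapted and almost surely summable. The Robbins–Siegmund theorem [15] states that a nonnegative adapted sequence with this property converges almost surely. So $V_k$ converges and $\{x^k\}$ is bounded, almost surely.

Assumption 4.1(c) now gives $\sum_ka_k^2(1+\|x^k\|^2)\mathbb E[\|w^k\|^2|\mathcal F_k]<\infty$ almost surely. If martingale differences have almost surely summable conditional variances, then their series and the series of their squares converge almost surely. (Stop before the sum of the conditional variances exceeds a given level, and apply the $L^2$ martingale convergence theorem.) Hence the series

$$\sum_ka_kw^k,\qquad\sum_ka_k(w^k)^Tx^k,\qquad\sum_ka_k^2\|g^k\|^2$$

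converge almost surely. Fix a sample path with all these properties; the constants $C$ below may depend on it. We have $\|x^{k+1}-x^k\|_D\le a_k\|D^{-1}g^k\|_D\to0$.

Let $t_k=\sum_{j<k}a_j$, and set $X(t)=x^k$ for $t\in[t_k,t_{k+1})$. For $s\le t$ with $s\in[t_k,t_{k+1})$ and $t\in[t_l,t_{l+1})$, sum (8.11) over the indices $k,\dots,l-1$. The noise terms and the quadratic terms are controlled by tails of the three series. The sum of the terms $a_jF(x^j)^T(x^j-y)$ differs from the corresponding integral over $[s,t]$ by at most $C(a_k+a_l)(1+\|y\|)$. So there is a nonnegative function $\varepsilon(s)$, tending to zero as $s\to\infty$, such that for all $s\le t$ and $y\in\mathcal Y$,

$$\|X(t)-y\|_D^2\le\|X(s)-y\|_D^2-2\int_s^tF(X(\tau))^T(X(\tau)-y)\,d\tau+\varepsilon(s)(1+\|y\|). \tag{8.12}$$

Let $M=\sup_{s\le\tau\le t}\|X(\tau)-X(s)\|_D$. Applying (8.12) on each interval $[s,\tau]$ with $y=X(s)$ gives $M^2\le C(t-s)M+C\varepsilon(s)$. Therefore

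$$\|X(t)-X(s)\|_D\le C(t-s)+\sqrt{C\varepsilon(s)}. \tag{8.13}$$

Let $\bar x$ be a cluster point, and choose $s_j\to\infty$ with $X(s_j)\to\bar x$.

Part (a). Pass to a subsequence along which $X(s_j+t)$ converges for every rational $t\ge0$. By (8.13), it converges for every $t\ge0$, and the limit $\gamma(t)\in\mathcal Y$ is Lipschitz in $t$. Continuity of $F$ and bounded convergence turn (8.12) into

$$\|\gamma(t)-y\|_D^2\le\|\gamma(s)-y\|_D^2-2\int_s^tF(\gamma(\tau))^T(\gamma(\tau)-y)\,d\tau.$$

At every point where $\gamma$ is differentiable, this gives

$$\big(-D\dot\gamma(t)-F(\gamma(t))\big)^T(y-\gamma(t))\le0,\qquad\forall y\in\mathcal Y,$$

which is the inclusion in (4.6). Moreover, $\|\gamma(t)-x^*\|_D^2=\lim_kV_k$ does not depend on $t$. Differentiating it gives the equation in (4.6).

Part (b). If $\bar x$ is a Minty solution, the integrand in (8.12) is nonnegative for $y=\bar x$. Taking $s=s_j$ gives $\sup_{t\ge s_j}\|X(t)-\bar x\|_D\to0$. ■

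**Proof of Proposition 4.1.** Let $\Pi$ be the Euclidean projection onto $\mathcal Y$. Recall that $x\in\mathcal Y$ and $\nu\in N_{\mathcal Y}(x)$ hold exactly when $\Pi(x+\nu)=x$. For such a pair,

$$(F(x)+\nu)^T(x-x^*)=h(x)+\nu^T(x-x^*),$$

and both terms on the right are nonnegative. Define

$$Z=\{x\in\mathcal Y\setminus X^*:h(x)=0\},\qquad A=\{y\in\mathbb R^n:\Pi(y)\in Z,\ (y-\Pi(y))^T(\Pi(y)-x^*)=0\}.$$

Then $\Gamma$ is the image of $A$ under $y\mapsto(\Pi(y),\Phi(y)/\|\Phi(y)\|)$, where $\Phi(y)=F(\Pi(y))+y-\Pi(y)$ is Robinson's normal map. All these sets and mappings are semialgebraic. By Proposition 2.1(a), it suffices to show that $A$ has empty interior.

Part (a). Suppose that $y$ is an interior point of $A$. Put $x=\Pi(y)$ and $\nu=y-x$. The set

$$Q=\{x'\in\mathcal Y:\nu^T(x'-x)=0\}$$

is an exposed face containing both $x$ and $x^*$, and $\Pi(x'+\nu)=x'$ for every $x'\in Q$. If $x'\in Q$ is close to $x$, then $x'+\nu\in A$, so $x'\in Z$. Thus $h$ vanishes on a nonempty relatively open subset of $Q\setminus X^*$, contrary to the hypothesis.

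Part (b). Let $x'\in Q^*$ satisfy $h(x')>0$. Let $Q$ be an exposed face containing $x^*$, and let $x\in Q\setminus X^*$. The segment from $x$ to $x'$ lies in $Q$, and $h$ is analytic and not identically zero on it. So $h$ is positive at points of $Q$ arbitrarily close to $x$. Since $X^*$ is closed, those close enough to $x$ are not solutions. Hence the hypothesis of part (a) holds. ■
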